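\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{exm}{Example}[section]

\begin{document}
\begin{frontmatter}
\title{A Short Convergence Proof for the Random Greedy Fast Block Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ding and Wang bound the convergence factor of their Random Greedy Fast Block
Kaczmarz (RGFBK) method in terms of a stochastic greedy condition number and the
relaxation parameter. We derive this bound from one identity and one scalar
inequality. It holds for every outcome of the sampling, and its constant
$1+\eta^2$ improves to $1-\eta^2$, where $\eta$ is the tangential cone constant.
The statement needs one correction: a Jacobian block without full column rank
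must count as having infinite condition number, because with nonzero singular
values the bound fails even for $F(x)=x$. The same identity gives linear
convergence in expectation for blocks of any rank, under the original hypotheses.
\end{abstract}

\begin{keyword}
Nonlinear Kaczmarz method, Tangential cone condition, Linear convergence.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $F=(F_1,\dots,F_m)^T:\mathbb{R}^n\to\mathbb{R}^m$ be continuously
differentiable, and suppose that the system
\begin{equation}\label{eq:problem}
F(x)=0
\end{equation}
has a solution $x_*$ in a closed set $D\subset\mathbb{R}^n$. Nonlinear Kaczmarz
methods approximate $x_*$ by working with one equation \cite{WLBG22} or one block
of equations \cite{XY24} at a time. The RGFBK method of Ding and Wang \cite{DW25}
samples $\alpha$ equations, keeps the $\beta$ most violated ones, and takes a
gradient-type step with relaxation parameter $\gamma$. Their main result
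\cite[Theorem~2.1]{DW25} assumes a tangential cone condition with constant
$\eta<1/2$, a Jacobian of full column rank, and $0<\gamma<2(1-\eta)$. It asserts
that the iterates converge to $x_*$ in expectation, with
\begin{equation}\label{eq:DW}
\mathbb{E}\|x_{k+1}-x_*\|_2^2\le
\left(1-\frac{2\gamma(1-\eta)-\gamma^2}
{(1+\eta^2)\,\kappa_{\alpha,\beta}^2(F'(x_k))}\right)\mathbb{E}\|x_k-x_*\|_2^2 ,
\end{equation}
where $\kappa_{\alpha,\beta}$ is the largest condition number of a block that can
be selected. This number depends on the random point $x_k$. Thus either the
expectations in \eqref{eq:DW} are conditional on $x_k$, or
$\kappa_{\alpha,\beta}$ is maximized over the finitely many possible values of
$x_k$. We cover both readings.

The shortest earlier argument we know for such a bound is that of Xiao and Yin
\cite[Lemmas~3.1, 3.4 and Theorem~3.2]{XY24}, who use the same step with a
deterministic block $I$. The proof in \cite{DW25} has the same form and ends with
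a sum over all samples. Both arguments convert the cone condition into block norm
inequalities, obtain a descent lemma by splitting off the linearization error and
applying Cauchy--Schwarz, and then invoke
\begin{equation}\label{eq:false}
\|F_I(x)-F_I(y)\|_2^2\ge\frac{1}{1+\eta^2}\|F_I'(x)(x-y)\|_2^2 .
\end{equation}
The descent lemma also follows from the projection argument of Leit\~ao and
Svaiter \cite[Proposition~3.2]{LS20}. This route has two gaps. First,
\eqref{eq:false}, which reappears in \cite[Lemma~3.2]{DWZ26}, is false
(Example~\ref{ex:cone}). The triangle inequality gives it only with $(1+\eta)^2$,
and that leads to a weaker bound than \eqref{eq:DW}. Second, these papers let
$\sigma_{\min}$ denote the least \emph{nonzero} singular value, but use
$\|Av\|_2\ge\sigma_{\min}(A)\|v\|_2$ for blocks $A$ that may have a kernel. With
that convention \eqref{eq:DW} itself is false (Example~\ref{ex:rank}), so the
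literal statement has no proof. We let $\sigma_{\min}(A)$ be the best constant in
the inequality just mentioned. This changes nothing for blocks of full column rank.

In this paper we write each linearized residual as a scalar multiple of the true
residual. The decrease of the squared error is then an explicit sum, and a
termwise estimate gives \eqref{eq:DW} with the better constant $1-\eta^2$. No
block cone inequality, Cauchy--Schwarz step or sum over samples is needed for
this. When a block has a kernel, as it must for $\beta<n$, the corrected bound
says only that the error does not increase. We therefore also deduce from the
same sum the other assertion of the theorem, convergence in expectation, for all
$\alpha$ and $\beta$.

Expanding the squared error under a cone condition is a classical device
\cite{HNS95}, and the estimate in \cite{XY24} is already deterministic. For
linear systems the selection rule appears in \cite{ZL23}, and with $\beta=1$ in
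\cite{DHN17}. Our comparison of greedy with uniform selection is the usual one in
that literature. What we add is the termwise estimate, which shortens the proof
and avoids \eqref{eq:false}.

Section~2 recalls the method and proves the theorem. Section~3 contains the two
counterexamples, and Section~4 concludes.

\emph{Notation:} We write $[m]=\{1,\dots,m\}$ and $e_k=x_k-x_*$, and
$\mathbb{E}_k$ is the expectation conditional on $x_k$. A subscript $i\in[m]$ or
$I\subset[m]$ selects the corresponding rows. For a matrix $A$, let
$\sigma_{\max}(A)$ and $\sigma_{\min}(A)$ be the maximum and minimum of
$\|Av\|_2$ over Euclidean unit vectors $v$. If $\mathcal{I}^{\alpha,\beta}$ is the
family of index sets that the method can select at $x_k$, the \textit{stochastic
greedy condition number} is
\begin{equation}\label{eq:kappa}
\kappa_{\alpha,\beta}(F'(x_k))=\max_{I\in\mathcal{I}^{\alpha,\beta}}
\frac{\sigma_{\max}(F_I'(x_k))}{\sigma_{\min}(F_I'(x_k))}.
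\end{equation}
A quotient with zero denominator is read as $\infty$, and $1/\infty=0$.

\section{The RGFBK method}

Given an index set $\mathcal{I}_k$, put $A=F'_{\mathcal{I}_k}(x_k)$ and
$r=F_{\mathcal{I}_k}(x_k)$, with rows indexed by $\mathcal{I}_k$. The theorem in
\cite{DW25} takes $r$ as the weight vector, so that the update is
\begin{equation}\label{eq:update}
x_{k+1}=x_k-\lambda A^Tr,\qquad \lambda=\gamma\frac{\|r\|_2^2}{\|A^Tr\|_2^2},
\end{equation}
with $x_{k+1}=x_k$ if $r=0$. The square in the denominator is missing from
formula (7) of \cite{DW25}. This is a misprint, as the proof there uses
\eqref{eq:update}. Algorithm~\ref{alg:RGFBK} states the whole method.

\begin{algorithm}[ht]
\caption{The RGFBK method with residual weights \cite{DW25}}\label{alg:RGFBK}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\mathbb{R}^n$, integers $1\le\beta\le\alpha\le m$,
and $\gamma>0$
\For{$k=0,1,2,\dots$}
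\State Draw a uniform $\alpha$-element subset $J_k\subset[m]$, independently of
earlier draws.
\State Let $\mathcal{I}_k$ consist of the $\beta$ indices $i\in J_k$ with largest
$|F_i(x_k)|$, breaking ties by any fixed rule.
\State Compute $x_{k+1}$ by \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

The following hypotheses are those of \cite{DW25}, except that we do not need
their lower bound on the row norms.

\begin{assumption}\label{as}
The map $F$ has the following properties.
\begin{itemize}
\item[(i)] (Tangential cone condition.) There is $\eta\in[0,1/2)$ such that, for
all $i\in[m]$ and $x,y\in\mathbb{R}^n$,
\begin{equation}\label{eq:cone}
|F_i(x)-F_i(y)-F_i'(x)(x-y)|\le\eta\,|F_i(x)-F_i(y)|.
\end{equation}
\item[(ii)] The Jacobian $F'(x)$ has full column rank for every $x\in D$.
\end{itemize}
\end{assumption}

We first compute the effect of one step exactly.

\begin{lem}\label{lem}
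Under Assumption~\ref{as}(i), there are numbers $t_i\in[1-\eta,1+\eta]$ such that
$(Ae_k)_i=t_ir_i$ for all $i\in\mathcal{I}_k$. If $r\ne0$, then $\lambda$ is well
defined, $\lambda\ge\gamma/\sigma_{\max}^2(A)$, and
\begin{equation}\label{eq:identity}
\|e_k\|_2^2-\|e_{k+1}\|_2^2=\lambda\sum_{i\in\mathcal{I}_k}(2t_i-\gamma)\,r_i^2 .
\end{equation}
\end{lem}

\begin{proof}
At $(x,y)=(x_k,x_*)$, condition \eqref{eq:cone} reads
$|r_i-(Ae_k)_i|\le\eta|r_i|$. This gives the $t_i$, where we take $t_i=1$ if
$r_i=0$. If $r\neq0$, then $r^TAe_k=\sum_i t_ir_i^2>0$. Hence
$0<\|A^Tr\|_2\le\sigma_{\max}(A)\|r\|_2$, which proves the claims about
$\lambda$. Finally, the left side of \eqref{eq:identity} equals
$2\lambda r^TAe_k-\lambda^2\|A^Tr\|_2^2=\lambda(2r^TAe_k-\gamma\|r\|_2^2)$.
\end{proof}

\begin{thm}\label{thm}
Let Assumption~\ref{as} hold, let $x_*\in D$ solve \eqref{eq:problem}, and let
$0<\gamma<2(1-\eta)$. Put $c=2\gamma(1-\eta)-\gamma^2>0$. Then the iterates of
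Algorithm~\ref{alg:RGFBK} have the following properties.
\begin{itemize}
\item[(a)] For every $k$ and every outcome of the sampling,
\begin{equation}\label{eq:main}
\|e_{k+1}\|_2^2\le
\left(1-\frac{c}{(1-\eta^2)\,\kappa^2_{\alpha,\beta}(F'(x_k))}\right)\|e_k\|_2^2 .
\end{equation}
In particular, \eqref{eq:DW} holds.
\item[(b)] Let $L<\infty$ be the maximum of $\sigma_{\max}(F_I'(x))$ over
$|I|=\beta$ and $\|x-x_*\|_2\le\|e_0\|_2$. Then
\begin{equation}\label{eq:conv}
\mathbb{E}\|e_{k+1}\|_2^2\le
\left(1-\frac{\beta}{m}\cdot
\frac{c\,\sigma_{\min}^2(F'(x_*))}{(1+\eta)^2L^2}\right)\mathbb{E}\|e_k\|_2^2 .
\end{equation}
In particular, $\mathbb{E}\|x_k-x_*\|_2^2\to0$ linearly.
\end{itemize}
\end{thm}

\begin{proof}
(a) If $r=0$, then $e_{k+1}=e_k$ and $Ae_k=0$. So $e_k=0$ or
$\kappa_{\alpha,\beta}=\infty$, and \eqref{eq:main} holds. Now let $r\ne0$. For
$t\in[1-\eta,1+\eta]$, bounding two positive factors separately gives
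\begin{equation}\label{eq:scalar}
\frac{\gamma(2t-\gamma)}{t^2}=\frac{\gamma}{t}\left(2-\frac{\gamma}{t}\right)
\ge\frac{\gamma}{1+\eta}\left(2-\frac{\gamma}{1-\eta}\right)=\frac{c}{1-\eta^2}.
\end{equation}
Since $\sum_i t_i^2r_i^2=\|Ae_k\|_2^2$, Lemma~\ref{lem} yields
\begin{equation}\label{eq:decrease}
\|e_k\|_2^2-\|e_{k+1}\|_2^2
\ge\frac{c}{1-\eta^2}\cdot\frac{\|Ae_k\|_2^2}{\sigma_{\max}^2(A)}
\ge\frac{c}{1-\eta^2}\cdot\frac{\|e_k\|_2^2}{\kappa_{\alpha,\beta}^2(F'(x_k))}.
\end{equation}
This is \eqref{eq:main}. Replacing $1-\eta^2$ by the larger number $1+\eta^2$ and
taking expectations gives \eqref{eq:DW} in either reading.

(b) By (a), all iterates lie in the ball that defines $L$. As
$\gamma(2t_i-\gamma)\ge c$, Lemma~\ref{lem} gives
$\|e_k\|_2^2-\|e_{k+1}\|_2^2\ge c\|r\|_2^2/L^2$, which also holds if $r=0$. The
$\beta$ largest of $\alpha$ nonnegative numbers carry at least the fraction
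$\beta/\alpha$ of their sum, and each index lies in $J_k$ with probability
$\alpha/m$. Therefore
\[
\mathbb{E}_k\|r\|_2^2\ge\frac{\beta}{\alpha}\,\mathbb{E}_k\|F_{J_k}(x_k)\|_2^2
=\frac{\beta}{m}\|F(x_k)\|_2^2
\ge\frac{\beta}{m}\cdot\frac{\sigma_{\min}^2(F'(x_*))}{(1+\eta)^2}\|e_k\|_2^2 .
\]
The last step uses $|F_i'(x_*)e_k|\le(1+\eta)|F_i(x_k)|$, which follows from
\eqref{eq:cone} at $(x,y)=(x_*,x_k)$. Taking expectations proves
\eqref{eq:conv}. Its factor does not depend on $k$, and it is less than $1$ by
Assumption~\ref{as}(ii).
\end{proof}

The proof of (a) does not depend on how the block is chosen, so it also gives the
bound of \cite[Theorem~3.2]{XY24}, with the same correction to $\sigma_{\min}$.
It shows as well what remains true for the least nonzero singular value
$\sigma_{\min}^+(A)$. If $P$ is the orthogonal projector onto the row space of
$A$, then $\|Ae_k\|_2\ge\sigma_{\min}^+(A)\|Pe_k\|_2$. Hence \eqref{eq:decrease}
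holds with the condition number exactly as defined in \cite{DW25}, provided that
$Pe_k$ replaces $e_k$ in its last term. In particular, \eqref{eq:main} holds with
that condition number at every step at which $e_k$ lies in the row space of the
block.

\section{Examples}

The first example shows that \eqref{eq:DW} needs the correction made above. The
second shows that \eqref{eq:false} cannot be used to prove it.

\begin{exm}\label{ex:rank}
The bound \eqref{eq:DW} fails if $\sigma_{\min}^+$ is used in \eqref{eq:kappa}.
\end{exm}

Take $m=n$, $D=\mathbb{R}^n$, $F(x)=x$ and $x_0=(1,\dots,1)^T$. All hypotheses of
\cite{DW25} hold, for any $\eta\in[0,1/2)$. Every block has orthonormal rows, so
the condition number formed with $\sigma_{\min}^+$ equals $1$. The first step
multiplies $\beta$ coordinates by $1-\gamma$ and fixes the others. Thus, for every
sample,
\[
\|e_1\|_2^2=\left(1-\frac{\beta}{m}(2\gamma-\gamma^2)\right)\|e_0\|_2^2 .
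\]
The factor in \eqref{eq:DW} would be $1-c/(1+\eta^2)$, which is less than $1$ and
independent of $m$. So for any admissible $\alpha,\beta,\gamma,\eta$ the bound
fails once $m$ is large. For instance, if $m=2$, $\beta=\gamma=1$ and $\eta=0$,
it predicts $e_1=0$, whereas $\|e_1\|_2=1$. On the other hand,
$L=\sigma_{\min}(F'(x_*))=1$ here, so \eqref{eq:conv} is an equality for $\eta=0$
and $k=0$. Its factor $\beta/m$ therefore cannot be improved in general.

\begin{exm}\label{ex:cone}
Assumption~\ref{as} does not imply \eqref{eq:false}.
\end{exm}

Take $m=n=1$ and $F(x)=9x+\sin x$. All values of $F'$ and all difference quotients
of $F$ lie in $[8,10]$. A derivative and a difference quotient thus differ by at
most $2$, which is at most a quarter of the quotient. Hence Assumption~\ref{as}
holds with $\eta=1/4$. At $x=2\pi$ and $y=0$, however,
\[
\frac{|F'(x)(x-y)|^2}{|F(x)-F(y)|^2}=\frac{100}{81}>\frac{17}{16}=1+\eta^2 .
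\]

\section{Concluding remarks}

The rate bound for the RGFBK method follows from the identity \eqref{eq:identity}
and the scalar inequality \eqref{eq:scalar}. Once blocks with a kernel are given
infinite condition number, it holds along every sample path, on the full range
$0<\gamma<2(1-\eta)$, and with a better constant than the one stated in
\cite{DW25}. The distribution of the samples enters only in \eqref{eq:conv},
which gives linear convergence in expectation with no condition on the rank of
the blocks.

\end{document}
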